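# Beyond acyclic graphs and discrete time: an exact network inflow predictor for heterogeneous linear multi-agent systems with known communication delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Diagne and Zhu recently achieved exact compensation of communication delays in the output synchronization of heterogeneous linear multi-agent systems (MASs). Their design requires an acyclic graph, discrete time, and the transmission of prediction windows. We remove all three restrictions. For any fixed, known weighted digraph with one leader and $N$ followers, and any known constant delays not exceeding $\tau$, we construct linear time-invariant predictors that run at the receivers, in discrete or continuous time. The design is centralized, but the implementation is local and agents transmit only their observer states. Without disturbances, all predictions are exact after a time $T$, whatever the initial data. If the predictors start from zero memory, the distributed observers also coincide from time $T$ on with the delay-free observers started from the same state. We obtain $T<4N(N+\tau)$ in discrete time and $T<2N\tau$ in continuous time. In the worst case over graphs, the first recovery time is optimal within a factor of four among predictors of our form, and the second within a factor of two among all causal schemes. Output synchronization follows under the assumptions and the gain condition of the delay-free theory.

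**Keywords:** Heterogeneous multi-agent systems; communication delays; directed cycles; predictor design.

## 1 Introduction

### 1.1 Exact delay compensation

**A single loop.** The Smith predictor [2], finite spectrum assignment [3] and the Artstein reduction [4] remove a known delay from a feedback loop. Unstable plants can be handled by imposing interpolation conditions on the predictor [5, 6]. In discrete time, predictors can be obtained from a polynomial Bézout equation [7]. In these methods one controller has access to all the inputs of the process that it predicts.

**Interacting loops.** In a network, the future of a sender depends on the predictions made by other agents. Decentralized predictors are available when the interconnections are weak [8]. Liu, Wang, Fullmer and Morse [10], building on Corfmat and Morse [9], obtain any prescribed convergence rate for discrete-time multi-channel systems with transmission delays. They design a new controller for the delayed network. Our aim is to preserve the trajectories of a given one.

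### 1.2 Communication delays in heterogeneous MASs

**Asymptotic synchronization.** In the distributed feedforward approach [11, 12], each agent estimates the leader's state with a distributed observer. Arbitrarily small uncompensated delays can destroy synchronization to a periodic trajectory [13]. Modified observers restore asymptotic synchronization, also on graphs with cycles [14, 15, 16], but the delays remain in their error dynamics. The predictor of [17] has an error that vanishes only asymptotically.

**Exact prediction.** The closest work is that of Fang, Diagne and Zhu [1]. Their senders transmit windows of predicted values, and the observers obey the delay-free equations after finitely many steps. Theorems 1 and 2 of [1] deduce output synchronization for discrete-time systems on directed acyclic graphs (DAGs).

That paper argues that a cycle can create an infinite chain of requests for future values, and that continuous time would require a continuum of such values. It suggests deleting edges to obtain a DAG. This gives synchronization, but it changes the protocol whose delays were to be compensated.

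### 1.3 Contributions

We show that both obstacles disappear when each receiver predicts its own *inflow* with a recursive filter. Throughout, the dynamics are linear, the graph and the delays are known, and the filters are computed offline from global data.

- **Arbitrary digraphs in both time domains.** Exact compensation is possible on every fixed digraph, for every exosystem matrix, without additional communication. Theorem 1 proves this for a general linear time-invariant network.
- **Recovery of the delay-free trajectory.** From zero memory, the compensated network rejoins the trajectory that it would have followed without delays. Under disturbances, the deviation is bounded in terms of the disturbances of the last $T$ time units. The predictor of [1] does not have this property.
- **Recovery times of optimal order.** The worst-case time is $\Theta(N\tau)$ in continuous time. It is $\Theta(N(N+\tau))$ for discrete-time inflow predictors (Theorems 1 and 2).
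- **Output synchronization.** Theorems 3 and 4 extend the main theorems of [1] to every digraph in which the leader reaches all followers, and to continuous time.

We use two ideas from earlier work besides the predictor techniques above. The characteristic polynomial of a network annihilates its free responses, as exploited in finite-time consensus [18]. Generic gains at all stations but one can leave a solvable problem at the last station, as in [9]. Our contribution is to reduce exact compensation to one determinant identity and to solve it with local kernels of short support.

Section 2 states the problem and Section 3 constructs the predictors. Section 4 proves exactness and the lower bounds. Section 5 treats output synchronization, Section 6 gives an example, and Section 7 concludes.

**Notation.** DT and CT stand for discrete and continuous time. We write $\sigma x(t)$ for $x(t+1)$ in DT and for $\dot x(t)$ in CT. A matrix is *stable* if it is Schur in DT or Hurwitz in CT. The symbols $|\cdot|$, $\rho(\cdot)$ and $\otimes$ denote the Euclidean norm, the spectral radius and the Kronecker product. Signals are measurable and locally bounded.

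**Graph theory and definitions.** The digraph $\mathcal G$ has nodes $0,\dots,N$, edge set $\mathcal E$ and adjacency matrix $\mathcal A=(a_{i,j})$. Here $a_{i,j}>0$ if $i$ receives from $j$, and $a_{i,j}=0$ otherwise. There are no self-loops, and node $0$ receives nothing. Put $d_i=\sum_j a_{i,j}$ and $\mathcal L=\operatorname{diag}(d_i)-\mathcal A$. Deleting row and column $0$ of $\mathcal L$ gives $\mathcal H$.

The digraph of a square matrix $M$ has an edge $i\to j$ when $i\ne j$ and $M_{ij}\neq0$. The matrix is *irreducible* if this digraph is strongly connected. Every $1\times1$ matrix counts as irreducible.

## 2 Problem statement and motivation

### 2.1 System dynamics and preliminaries

The agents and the exosystem are

$$
\sigma x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad \sigma\upsilon=S\upsilon, \tag{1}
$$

where $x_i\in\mathbb R^{n_i}$, $i=1,\dots,N$, and $\upsilon\in\mathbb R^q$.

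**Assumption 1.** Every follower is reachable from node $0$.

**Assumption 2.** Each $(A_i,B_i)$ is stabilizable and each $(C_i,A_i)$ is detectable.

**Assumption 3.** For a given matrix $F$, the equations $X_iS=A_iX_i+B_iU_i$ and $C_iX_i+F=0$ have solutions $(X_i,U_i)$.

Each edge has a known constant delay of at most $\tau>0$. In DT the delays and $\tau$ are integers. By buffering early messages, as in [19], we make all delays equal to $\tau$.

**Remark 1.** If messages carry time stamps from a common clock, the same buffering covers unknown, time-varying delays bounded by $\tau$.

### 2.2 The meaning of exact compensation

Put $\xi_0=\upsilon$. The standard observer of Agent $i$ depends on its neighbors only through the *inflow* $z_i=\sum_{j=0}^N a_{i,j}\xi_j$. At time $t$, the agent knows $z_i$ up to time $t-\tau$. It therefore uses a prediction $\hat z_i$:

$$
\sigma\xi_i=
\begin{cases}
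S\xi_i-\beta S(d_i\xi_i-\hat z_i)&\text{(DT)},\\
S\xi_i-\beta (d_i\xi_i-\hat z_i)&\text{(CT)}.
\end{cases} \tag{2}
$$

Here $\beta$ is the coupling gain. Setting $\hat z_i=z_i$ gives the delay-free observers of [11, 12].

We treat a more general network, with a disturbance $w$:

$$
\begin{aligned}
\sigma\chi&=
\begin{cases}
(A\otimes S)\chi+(B\otimes S)(\hat z-z)+w&\text{(DT)},\\
(A\otimes I_q+I_n\otimes S)\chi+(B\otimes I_q)(\hat z-z)+w&\text{(CT)},
\end{cases}\\
z&=(C\otimes I_q)\chi .
\end{aligned} \tag{3}
$$

The matrices $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{m\times n}$ are arbitrary, and $z$ consists of $m$ channels $z_i\in\mathbb R^q$. Taking $q=1$, with $S=1$ in DT or $S=0$ in CT, gives an arbitrary linear time-invariant network whose messages are linear functions of the state.

The observers (2) correspond to $\chi=\operatorname{col}(\xi_0,\dots,\xi_N)$, $n=N+1$, $m=N$ and

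$$
A=I-\beta\mathcal L\ \text{ (DT)},\qquad A=-\beta\mathcal L\ \text{ (CT)},\qquad B=\beta J,\qquad C=J^{\mathrm T}\mathcal A, \tag{4}
$$

where $J=[\,0\ \ I_N\,]^{\mathrm T}$.

Let $\chi^\circ$ and $z^\circ$ be the delay-free signals, obtained from (3) with $\hat z=z$ and the same $\chi(0)$ and $w$. The *memory* is the initial content of the links, buffers and predictors.

**Definition 1.** The delays are *exactly compensated by time $T$* if the following hold.

- **(E1)** If $w=0$, then $\hat z(t)=z(t)$ for all $t\ge T$, every $\chi(0)$ and every memory.
- **(E2)** There is a constant $\gamma$ such that, for zero memory and all $\chi(0)$ and $w$,
$$
|\chi(t)-\chi^\circ(t)|+|\hat z(t)-z(t)|\le\gamma\sup_{t-T\le\theta\le t}|w(\theta)|,\qquad t\ge T .
$$

In particular, (E2) gives $\chi(t)=\chi^\circ(t)$ for $t\ge T$ when $w=0$.

The exactness proved in [1] is (E1) for zero memory. Its predictor does not satisfy (E2), even with one follower. Indeed, for $S=1$ and $b=\beta a_{1,0}\in(0,1)$, it gives

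$$
\xi_1(t)-\xi_1^\circ(t)=-\big(1-(1-b)^\tau\big)(1-b)^{t-\tau}\upsilon(0),\qquad t\ge\tau .
$$

One could recover $\chi^\circ$ by relaying every initial state and simulating the network at each node. That would change the messages and would not respond to later disturbances. We seek a time-invariant feedback design that leaves the senders unchanged.

## 3 Distributed observer and predictor design

### 3.1 Inflow predictors and the obstacle created by a cycle

A *kernel* is a real power series $f=\sum_{\theta\ge0}f(\theta)\lambda^\theta$ in DT. In CT it is the sum of a multiple $f_\bullet\delta$ of the Dirac mass at $0$ and a locally bounded real density $f(\theta)$ on $[0,\infty)$. Kernels form a commutative ring under convolution, whose unit we write as $1$.

A kernel is *strictly causal* if $f(0)=0$ in DT, or $f_\bullet=0$ in CT. It has *length at most $r$* if it is supported in $[0,r]$. The length of a product is at most the sum of the lengths.

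Kernels act on $\mathbb R^q$-valued signals by

$$
(f*v)(t)=
\begin{cases}
\sum_{\theta\ge0}f(\theta)S^\theta v(t-\theta)&\text{(DT)},\\[2pt]
f_\bullet v(t)+\int_0^\infty f(\theta)e^{S\theta}v(t-\theta)\,d\theta&\text{(CT)}.
\end{cases}
$$

This is defined if $f$ has finite length or $v$ vanishes at negative times. In the latter case $f*(g*v)=(fg)*v$. Matrices of kernels act blockwise on stacked signals.

**Definition 2.** An *inflow predictor* is a set of equations

$$
\hat z_i=(1-P_i)*\hat z_i+D_i*z_i,\qquad t\ge0,\quad i=1,\dots,m, \tag{5}
$$

where $P_i$ and $D_i$ have finite length, $1-P_i$ is strictly causal, and $D_i$ vanishes on $[0,\tau)$. Its memory consists of the values of $z_i$ and $\hat z_i$ at negative times.

Thus a receiver uses only its own past predictions and the messages that have already arrived. The closed loop (3), (5) is an explicit recursion in DT and a linear Volterra equation of the second kind in CT. In both cases it has a unique solution.

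The recursive term in (5) is needed on cycles. Consider the DT graph $0\to1\rightleftarrows2$ from [1, Remark 2], with

$$
\tau=2,\quad \beta=1,\quad a_{1,0}=1-g,\quad a_{1,2}=g,\quad a_{2,1}=1,\quad 0<g<1. \tag{6}
$$

Take $S=1$, $\chi(0)=(0,1,0)$, zero memory and $P_1=P_2=1$. The generating functions of $\xi_1$ and $\xi_1^\circ$ are $(1-g\lambda^2D_1D_2)^{-1}$ and $(1-g\lambda^2)^{-1}$. Under (E2) they differ by a polynomial, so they have the same poles with the same multiplicities. This forces $D_1D_2=1$, contradicting $D_i(0)=0$.

### 3.2 The design equation

Define the matrix kernels

$$
\Phi=\lambda(I-\lambda A)^{-1}\ \text{ (DT)},\qquad \Phi(\theta)=e^{A\theta}\ \text{ (CT)},\qquad G=C\Phi B .
$$

Put $E_i=P_i-D_i$, and let $P,D,E$ be the corresponding diagonal matrices. We seek a predictor and numbers $r_i$ with two properties.

- **(C1)** The matrix $\Omega=D+E(I+G)$ has determinant $1$.
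- **(C2)** For all entries $\phi,\phi'$ of $\Phi$, the kernels $D_i$, $E_i$, $E_i\phi$ and $E_i\phi\phi'$ have length at most $r_i$.

Section 4 shows that these imply exactness. The difficulty in (C1) is that $D$ and $E$ must be diagonal. We begin with a classical fact in the tradition of Frobenius (see [20]), and include a proof.

**Lemma 1.** *If $M$ is an irreducible $m\times m$ matrix over a field, then $\det(M+\operatorname{diag}(x_1,\dots,x_m))$ is an irreducible polynomial in $x_1,\dots,x_m$.*

**Proof.** The polynomial has degree one in each variable. A nontrivial factorization would therefore partition the indices into nonempty sets $I_1,I_2$, with each factor depending only on the variables of one set. Normalize both factors so that the product of all their variables has coefficient $1$.

Write $M[W]$ for the principal minor on $W$, with $M[\emptyset]=1$. Comparing coefficients gives

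$$
M[W]=M[W\cap I_1]\,M[W\cap I_2]\qquad\text{for every }W. \tag{7}
$$

Call a simple cycle *mixed* if it meets both sets. Strong connectivity provides one. Take a shortest mixed cycle, and let $W$ be its vertex set. Label it $1\to2\to\dots\to k\to1$, with $k$ and $1$ in different sets.

There is no edge $a\to b$ within $W$ with $b>a+1$, since it would give a shorter mixed cycle. Every path from $1$ to $k$ within $W$ thus uses all the edges $a\to a+1$. Hence the chosen cycle is the only Hamiltonian cycle on $W$.

In the Leibniz expansion, the difference between the two sides of (7) is the sum over the permutations of $W$ that contain a mixed cycle. By minimality, only Hamiltonian cycles give nonzero terms. There is exactly one such term, contradicting (7). ∎

**Lemma 2 (Diagonal Bézout identity).** *Let $\mathbb F\supseteq\mathbb R$ be a field, let $k,\nu\ge1$ be integers, and put $\vartheta=k+\nu-1$. Let $M\in\mathbb F[\zeta]^{m\times m}$ be irreducible, with entries of degree at most $k$. Suppose that all principal minors of $M(0)$ are nonzero. Then there are diagonal matrices $R,Q$ over $\mathbb F[\zeta]$ such that*

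$$
\det(RM+\zeta^\nu Q)=1. \tag{8}
$$

*They can be chosen with $R_i=1$ and $Q_i=c_i\in\mathbb R$ for $i<m$, and so that the numbers $\ell_i=\max\{k+\deg R_i,\ \nu+\deg Q_i\}$ satisfy $\sum_i\ell_i\le(2m-1)\vartheta$.*

**Proof.** First regard $c=(c_1,\dots,c_{m-1})$ as indeterminates. Let $\Gamma$ be the determinant of $M+\zeta^\nu\operatorname{diag}(c_1,\dots,c_{m-1},0)$. Let $\Delta$ be its leading principal minor of order $m-1$, with $\Delta=1$ if $m=1$. At $\zeta=0$, both are nonzero and independent of $c$. By linearity in the last row, (8) reads

$$
R_m\Gamma+Q_m\,\zeta^\nu\Delta=1. \tag{9}
$$

*Coprimality.* Suppose that an irreducible $f\in\mathbb F[c,\zeta]$ divides both $\Gamma$ and $\zeta^\nu\Delta$. Since $\zeta$ does not divide $\Gamma$, the factor $f$ is not a scalar multiple of $\zeta$. Hence it divides $\Delta$, and also $\Gamma+x_m\Delta$.

Apply Lemma 1 over $\mathbb F(\zeta)$, with $x_i=\zeta^\nu c_i$ for $i<m$. It shows that $\Gamma+x_m\Delta$ is irreducible in $\mathbb F(\zeta)[c,x_m]$. Its quotient by $f$ involves $x_m$, so $f$ cannot involve $c$.

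Therefore $f\in\mathbb F[\zeta]$, and $f$ divides every coefficient of $\Delta$ viewed as a polynomial in $c$. The coefficient of $c_1\cdots c_{m-1}$ is $\zeta^{\nu(m-1)}$, which is a contradiction.

*Choice of $c$.* By Gauss's lemma, $\Gamma$ and $\zeta^\nu\Delta$ are coprime in $\mathbb F(c)[\zeta]$. Clearing denominators in a Bézout identity gives

$$
\alpha\Gamma+\alpha'\zeta^\nu\Delta=\varrho(c),\qquad \alpha,\alpha'\in\mathbb F[c,\zeta],\quad 0\ne\varrho\in\mathbb F[c].
$$

Since $\mathbb R$ is infinite, some real $c$ has $\varrho(c)\ne0$. Fix it. Then (9) is solvable, and division with remainder gives a solution with $\deg R_m\le\nu-1+\deg\Delta$.

*Degrees.* Equation (9) now implies $\nu+\deg Q_m\le\nu-1+\deg\Gamma$. We have $\deg\Delta\le(m-1)\vartheta$ and $\deg\Gamma\le(m-1)\vartheta+k$. Thus $\ell_m\le m\vartheta$, while $\ell_i\le\vartheta$ for $i<m$. ∎

In CT we will solve (8) over the field $\mathbb R(s)$. The resulting coefficients may be unstable or improper. The next lemma removes both defects by choosing the operator represented by $\zeta$ after the equation has been solved. The interpolation idea is that of modified and filtered Smith predictors [5, 6].

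**Lemma 3 (Realization).** *Consider finitely many polynomials $f=\sum_j f_j(s)\zeta^j\in\mathbb R(s)[\zeta]$. Suppose that each has $f_0$ proper and $f|_{\zeta=1}\in\mathbb R$. For every $\varepsilon>0$ there is a real smooth function $\varphi$, compactly supported in $(\tau,\tau+\varepsilon)$, whose Laplace transform $\psi$ has the following property.*

*Each $f|_{\zeta=\psi(s)}$ is the transform of a kernel of length at most $(\tau+\varepsilon)\deg f$. This kernel has Dirac coefficient $f_0(\infty)$, and it vanishes on $[0,\tau)$ if $f_0=0$.*

**Proof.** Write $f=f|_{\zeta=1}+(1-\zeta)\bar f$. Let $\pi\in\mathbb R[s]$ be a common denominator of the coefficients of all the $\bar f$. We choose $\varphi$ so that $(1-\psi)/\pi$ is entire.

This prescribes the integrals $\int\varphi(\theta)\theta^je^{-s_0\theta}d\theta$, where $s_0$ is a root of $\pi$ and $j$ is less than its multiplicity. The functions $\theta^je^{-s_0\theta}$ are linearly independent on $(\tau,\tau+\varepsilon)$, so a complex smooth compactly supported solution exists. The conditions are invariant under conjugation, so its real part is also a solution. With this choice, every $f|_{\zeta=\psi(s)}$ is entire.

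For $j\ge1$, split $f_j$ into polynomial and strictly proper parts. The first differentiates the $j$-fold convolution of $\varphi$. The second convolves it with an exponential polynomial. Hence $f_j\psi^j$ is the transform of a smooth function that vanishes on $[0,\tau]$ and equals an exponential polynomial beyond $j(\tau+\varepsilon)$. The term $f_0$ is the transform of $f_0(\infty)\delta$ plus an exponential polynomial.

The sum is therefore a kernel that equals an exponential polynomial beyond $r=(\tau+\varepsilon)\deg f$. The transform of this tail is $e^{-rs}$ times a strictly proper rational function. It is also entire, because the full transform and the transform of the part on $[0,r]$ are entire. So the tail is zero. ∎

### 3.3 Construction of the predictors

Let $\kappa$ be the number of strongly connected components of the digraph of $G$. Fix $\varepsilon>0$ and put

$$
T_*=
\begin{cases}
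(2m-\kappa)(\tau+2n-1)&\text{(DT)},\\
(2m-\kappa)(\tau+\varepsilon)&\text{(CT)}.
\end{cases} \tag{10}
$$

**Lemma 4.** *There is an inflow predictor that satisfies (C1) and (C2) with $\sum_ir_i\le T_*$. Its kernels do not depend on $S$.*

**Proof.** Order the channels so that $G$ is block triangular, with $\kappa$ irreducible diagonal blocks. In each time domain we define a matrix $M$ with the same off-diagonal zero pattern as $G$, and apply Lemma 2 to each diagonal block. The assembled diagonal matrices $R,Q$ satisfy (8), with $\sum_i\ell_i\le(2m-\kappa)\vartheta$.

*Discrete time.* Let $p=\det(I-\lambda A)$. Both $p$ and $p\Phi=\lambda\operatorname{adj}(I-\lambda A)$ are polynomial, of degree at most $n$. Take

$$
\mathbb F=\mathbb R,\qquad \zeta=\lambda,\qquad M=p^2(I+G),\qquad k=2n,\qquad \nu=\tau .
$$

Since $M(0)=I$, Lemma 2 applies. Set

$$
E_i=p^2R_i,\qquad D_i=\lambda^\tau Q_i,\qquad P_i=E_i+D_i. \tag{11}
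$$

Evaluating the identity (8) of each block at $\lambda=0$ gives $R_i(0)=1$ for its last index as well. Hence $P_i(0)=1$ for all $i$, and (11) is an inflow predictor. Condition (C1) is (8). Since $E_i\phi=R_ip(p\phi)$ and $E_i\phi\phi'=R_i(p\phi)(p\phi')$, condition (C2) holds with $r_i=\ell_i$.

*Continuous time.* Identify $\Phi$ and $G$ with their Laplace transforms, which are strictly proper. Take

$$
\mathbb F=\mathbb R(s),\qquad M=(1-\zeta)(I+G(s)),\qquad k=\nu=1 .
$$

Every principal minor of $M|_{\zeta=0}=I+G(s)$ tends to $1$ as $s\to\infty$. So Lemma 2 applies, with $\vartheta=1$. Set

$$
E_i=(1-\zeta)R_i,\qquad D_i=\zeta Q_i,\qquad P_i=E_i+D_i. \tag{12}
$$

We claim that $R_i|_{\zeta=0}$ is proper with value $1$ at infinity, and that $Q_i|_{\zeta=1}$ is a real constant. Only the last index of each block needs checking. At $\zeta=0$, the identity (8) for the block says that $R_i$ is the reciprocal of a principal minor of $I+G(s)$. At $\zeta=1$, it says that $Q_i$ times the product of the real numbers $c_j$ of the block equals $1$. This proves the claim.

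Consequently $D_i$, $E_i$, $E_i\phi$ and $E_i\phi\phi'$ satisfy the hypotheses of Lemma 3, and their degrees in $\zeta$ are at most $\ell_i$. Apply that lemma to all of them together, and substitute $\zeta=\psi(s)$. We obtain kernels satisfying (C2) with $r_i=\ell_i(\tau+\varepsilon)$.

The kernel $D_i$ vanishes on $[0,\tau)$, and $P_i$ has Dirac coefficient $1$. So these kernels define an inflow predictor. Substitution preserves (8), and injectivity of the Laplace transform gives (C1). ∎

**Communication overhead.** In (2) and (5), Agent $j$ transmits only $\xi_j(t)$. The DT load is therefore $q|\mathcal E|$ real numbers per step from the start. The design of [1] reaches this load after its transient. During the transient its load bound is $q|\mathcal E|(1+(\tau-1)\mathbb L_{\max})$, where $\mathbb L_{\max}$ is the depth of the DAG.

## 4 Exact compensation of communication delays

### 4.1 Exactness of the predictors

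**Lemma 5.** *An inflow predictor satisfying (C1) and (C2) compensates the delays exactly by time $T=\sum_ir_i$.*

**Proof.** Redefine all signals to be zero at negative times. Then (5) becomes

$$
P*\hat z-D*z=\eta,
$$

where $\eta$ collects the contribution of the memory. By (C2), $\eta_i(t)=0$ for $t\ge r_i$. For zero memory, $\eta=0$.

Let $e=\hat z-z$. Variation of constants in (3) gives

$$
\chi-\chi^\circ=(\Phi B)*e,\qquad \hat z=z^\circ+(I+G)*e. \tag{13}
$$

Since $P*\hat z-D*z=E*\hat z+D*e$, it follows that $\Omega*e=\eta-E*z^\circ$. By (C1), the inverse of $\Omega$ is its adjugate $V$. Hence

$$
e=V*\eta-(VEC)*\chi^\circ. \tag{14}
$$

Every entry in row $i$ of $\Omega$ has length at most $r_i$. The cofactor $V_{ji}$ omits that row, so its length is at most $T-r_i$. Therefore $(V*\eta)(t)=0$ for $t\ge T$.

For any scalar kernel $f$, applying $f$ to the variation-of-constants formula for $\chi^\circ$ yields

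$$
(f*\chi^\circ)(t)=
\begin{cases}
\big((f\Phi)(t+1)\otimes S^t\big)\chi(0)+\displaystyle\sum_{\theta=1}^t\big((f\Phi)(\theta)\otimes S^{\theta-1}\big)w(t-\theta)&\text{(DT)},\\[6pt]
\big((f\Phi)(t)\otimes e^{St}\big)\chi(0)+\displaystyle\int_0^t\big((f\Phi)(\theta)\otimes e^{S\theta}\big)w(t-\theta)\,d\theta&\text{(CT)}.
\end{cases}
$$

In CT, $f\Phi$ has a continuous density. If $f\Phi$ has length at most $T$, the first term thus vanishes for $t\ge T$ in both time domains. For a constant $\gamma_f$ we then have

$$
|(f*\chi^\circ)(t)|\le\gamma_f\sup_{t-T\le\theta\le t}|w(\theta)|,\qquad t\ge T. \tag{15}
$$

By (C2), estimate (15) applies to $f=V_{ji}E_i$. Together with (14), this proves (E1) and the bound on $e$ in (E2).

For zero memory, (13) and (14) give $\chi-\chi^\circ=-(\Phi BVEC)*\chi^\circ$. Each entry of $\Phi BVEC$ is a real linear combination of kernels $f=\phi V_{ji}E_i$. For such $f$, the entries of $f\Phi$ are $V_{ji}(E_i\phi\phi')$, which have length at most $T$. So (15) applies again and proves (E2). ∎

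**Theorem 1.** *For every network (3) and every delay $\tau$, in DT or CT, the inflow predictor of Lemma 4 compensates the delays exactly by the time $T_*$ in (10).*

*For the observers (2), on any digraph and with any $S$ and $\beta$, this gives*

$$
T_*\le
\begin{cases}
(2N-1)(\tau+2N+1)<4N(N+\tau)&\text{(DT)},\\
(2N-1)(\tau+\varepsilon)<2N\tau&\text{(CT, with }\varepsilon=\tau/(2N)).
\end{cases} \tag{16}
$$

*On a DAG, $T_*=N(\tau+2N+1)$ in DT, and $T_*=N(\tau+\varepsilon)$ in CT for any $\varepsilon>0$.*

**Proof.** The first statement follows from Lemmas 4 and 5. For (16), use $m=N$, $n=N+1$ and $\kappa\ge1$. By (4), $G_{ij}\ne0$ only if $\mathcal G$ has a path from $j$ to $i$. Thus $\kappa=N$ on a DAG. ∎

### 4.2 Optimality of the recovery time

**Theorem 2.** *Consider (2) on the path $0\to1\to\dots\to N$, with every delay equal to $\tau$. Let $q=1$, with $S=1$ in DT and $S=0$ in CT. Suppose that the numbers $b_i=\beta a_{i,i-1}\in(0,1)$ are distinct.*

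*(i) Suppose that a causal scheme, with arbitrary messages along the edges, gives $\xi_N(t)=\xi_N^\circ(t)$ for all initial states and all $t\ge T$. Then $T\ge N\tau$ in CT, and also in DT if $\tau\ge2$.*

*(ii) In DT, every inflow predictor satisfying (E2) has $T\ge N(N+\tau)$.*

**Proof.** (i) For $t<N\tau$, the value $\xi_N(t)$ cannot depend on $\upsilon(0)$. In CT, the coefficient of $\upsilon(0)$ in $\xi_N^\circ(t)$ is a convolution of positive exponentials, so it is positive for all $t>0$. In DT it is $(A^t)_{N0}$, which is positive for $t\ge N$, and in particular at $t=N\tau-1$.

(ii) Put $\mu_0=1$ and $\mu_i=1-b_i$, and identify signals with their generating functions. With zero memory, $\hat z_i=f_iz_i$, where the power series $f_i=D_i/P_i$ is divisible by $\lambda^\tau$.

Start from $\xi_l(0)=1$, with all other states zero and $w=0$. For $i\ge l$,

$$
\xi_i-\xi_i^\circ=(f_{l+1}\cdots f_i-1)\,
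\frac{b_{l+1}\cdots b_i\,\lambda^{i-l}}{\prod_{a=l}^i(1-\mu_a\lambda)}, \tag{17}
$$

where empty products equal $1$. By (E2), this is a polynomial of degree less than $T$. Taking $l=i-1$ shows that each $f_i$ is a polynomial. It then follows from (17) that

$$
(f_{l+1}\cdots f_i)(1/\mu_a)=1,\qquad l\le a\le i. \tag{18}
$$

Fix $j\in\{1,\dots,N\}$. If $a<j$, compare (18) for $(l,i)=(a,j)$ and $(a,j-1)$. If $a\ge j$, compare it for $(j-1,a)$ and $(j,a)$. In both cases,

$$
f_j(1/\mu_a)=1,\qquad a=0,\dots,N. \tag{19}
$$

Thus $f_j-1$ has $N+1$ distinct positive roots. By Descartes' rule of signs, it has at least $N+2$ nonzero coefficients. All but the constant term occur at exponents of at least $\tau$, so $\deg f_j\ge\tau+N$.

For $(l,i)=(0,N)$, the polynomial (17) therefore has degree at least $N(\tau+N)+N-(N+1)$. Hence $T\ge N(N+\tau)$. ∎

Comparison with (16) gives the factors two and four stated in the abstract. Over DAGs in CT, the infimum of the achievable worst-case recovery times is exactly $N\tau$.

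**Remark 2.** On DAGs in DT, the predictor of [1] attains its weaker form of exactness by time $N\tau$, which is earlier than our bound. Its filters also use only local weights. Theorem 2 shows that inflow predictors satisfying (E2) cannot share either feature in general. In particular, a fixed $f_j$ satisfies (19) for only finitely many values of a remote weight.

## 5 Distributed control design

The delay-free observer error has the system matrix

$$
\bar S=(I_N-\beta\mathcal H)\otimes S\ \text{ (DT)},\qquad
\bar S=I_N\otimes S-\beta\mathcal H\otimes I_q\ \text{ (CT)}.
$$

We impose the gain condition

$$
\bar S\ \text{ is stable}. \tag{20}
$$

It is necessary and sufficient for convergence of the delay-free observers from all initial states. In DT it reads $\rho(S)\rho(I_N-\beta\mathcal H)<1$, which is the condition used in [1].

If the weights may be chosen, Assumption 1 makes (20) achievable for every $S$. Give weight $1$ to the edges of a spanning tree rooted at $0$, and small positive weights to the other edges. As the latter tend to zero, $\mathcal H$ tends to a matrix that is triangular with unit diagonal after relabeling. Its eigenvalues therefore tend to $1$. It then suffices to take $\beta=1$ in DT, or $\beta$ large in CT.

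### 5.1 Distributed state feedback

Choose $K_i$ so that $A_i+B_iK_i$ is stable, and set

$$
u_i=K_ix_i+(U_i-K_iX_i)\xi_i. \tag{21}
$$

**Theorem 3.** *Let Assumptions 1–3 and (20) hold, in DT or CT, with known constant delays of at most $\tau$. Consider the agents (1), the controllers (21), and the observers (2) with the predictors of Theorem 1. Let $T_*$ be as in (16).*

*(i) For all initial states and every memory, the closed loop obeys the delay-free equations for $t\ge T_*$.*

*(ii) For all such data, $y_i+F\upsilon\to0$ and $y_i-y_j\to0$ exponentially.*

*(iii) For zero memory and $t\ge T_*$,*

$$
\xi_i=\xi_i^\circ,\qquad \sigma(x_i-x_i^\circ)=(A_i+B_iK_i)(x_i-x_i^\circ),
$$

*where $\circ$ denotes the delay-free closed loop with the same initial state.*

*The predictors do not depend on the agent matrices $(A_i,B_i,C_i)$.*

**Proof.** Statement (i) is (E1). Put $\tilde\xi_i=\xi_i-\upsilon$ and $\tilde x_i=x_i-X_i\upsilon$. The rows of $\mathcal L$ sum to zero, so (i) and Assumption 3 give, for $t\ge T_*$,

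$$
\sigma\tilde\xi=\bar S\tilde\xi,\qquad
\sigma\tilde x_i=(A_i+B_iK_i)\tilde x_i+B_i(U_i-K_iX_i)\tilde\xi_i. \tag{22}
$$

This system is block triangular with stable diagonal blocks. Since $y_i+F\upsilon=C_i\tilde x_i$, statement (ii) follows.

The first identity in (iii) is (E2) with $w=0$. Subtracting the two plant equations gives the second. ∎

### 5.2 Distributed dynamic output feedback

Choose also $L_i$ so that $A_i-L_iC_i$ is stable, and set

$$
\sigma\hat x_i=A_i\hat x_i+B_iu_i+L_i(y_i-C_i\hat x_i),\qquad
u_i=K_i\hat x_i+(U_i-K_iX_i)\xi_i. \tag{23}
$$

**Theorem 4.** *Under the hypotheses of Theorem 3, conclusions (i)–(iii) remain true with (23) in place of (21).*

**Proof.** The distributed observers are unchanged, so (i) and the first identity in (iii) still hold. The error $\breve x_i=x_i-\hat x_i$ satisfies $\sigma\breve x_i=(A_i-L_iC_i)\breve x_i$. It adds the term $-B_iK_i\breve x_i$ to the second equation in (22). The enlarged system is again block triangular with stable diagonal blocks, which gives (ii).

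Finally, $\breve x_i$ is the same in the delayed and delay-free systems. It therefore cancels from the equation for $x_i-x_i^\circ$. ∎

If the agent models are available at the design stage, the physical trajectories can also be recovered in finite time.

**Corollary 1.** *In the setting of Theorem 3 or 4, there are inflow predictors, designed from the whole closed-loop model and using the same messages, with the following property. From zero memory, every state, input and output equals its delay-free counterpart after a finite time that does not depend on the initial state.*

**Proof.** Write the whole closed loop in the form (3), with scalar blocks and with $S$ there replaced by $1$ in DT or $0$ in CT. Treat the $Nq$ scalar components of the inflows as separate channels. Theorem 1 gives (E2) for the full state, and the inputs and outputs are linear functions of that state. ∎

**Remark 3.** Theorem 1 uses neither a leader nor stability. It therefore applies to leaderless linear protocols, where zero memory preserves the agreement trajectory exactly. Applied to the delay-free observer-based controller of [10], it also extends stabilization at a prescribed rate under known transmission delays to continuous time.

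## 6 Illustrative example

We return to the cyclic network (6), now with arbitrary $S$. Put $h=g\lambda^2$. Then

$$
p=(1-\lambda)(1-h),\qquad
I+G=\frac1{1-h}\begin{bmatrix}1&g\lambda\\ \lambda&1\end{bmatrix}.
$$

Conditions (C1) and (C2) can be solved by hand. Let

$$
v=(1+2\lambda)(1-\lambda)^2(1-h)=(1-3\lambda^2+2\lambda^3)(1-g\lambda^2),
$$

and choose

$$
\begin{aligned}
D_1&=1-v, & P_1&=1-hv,\\
D_2&=1-v+hv^2, & P_2&=1-hv+hv^2 .
\end{aligned}
$$

Both $D_i$ are divisible by $\lambda^2$, and $P_i(0)=1$. Moreover, $E_1=E_2=(1+2\lambda)p^2$, so

$$
\Omega=\begin{bmatrix}1&g\lambda v\\ \lambda v&1+g\lambda^2v^2\end{bmatrix},\qquad \det\Omega=1 .
$$

Condition (C2) holds with $r_1=7$ and $r_2=12$. By Lemma 5, without disturbances both predictions are exact for $t\ge19$. From zero memory, both observers then coincide with their delay-free counterparts. This is the topology and delay for which the outflow recursion of [1] does not terminate.

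## 7 Concluding remarks

Known communication delays in a linear time-invariant network can be compensated exactly by local filters at the receivers, on any digraph and in either time domain. For heterogeneous MASs, this gives output synchronization under the delay-free gain condition, with unchanged messages. From zero memory, it also recovers the delay-free observer trajectories in finite time.

The design is centralized and assumes exact real arithmetic. We have bounded the lengths of the kernels, but not their amplitudes or the constant $\gamma$, which may be large. An individual filter need not be stable outside the network loop, and we make no claim about errors in the delays or quadrature of the CT kernels. It remains open whether filtering at the senders as well can reduce the DT recovery time to $O(N\tau)$ on all digraphs, with time-invariant filters and no extra load.

## References

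[1] Q. Fang, M. Diagne, Y. Zhu. When classical predictors fail: an exact network outflow predictor for heterogeneous multi-agent systems with communication delays. arXiv:2512.24735.

[2] O. J. M. Smith. Closer control of loops with dead time. *Chemical Engineering Progress* 53, 1957.

[3] A. Manitius, A. Olbrot. Finite spectrum assignment problem for systems with delays. *IEEE Trans. Automatic Control* 24, 1979.

[4] Z. Artstein. Linear systems with delayed controls: a reduction. *IEEE Trans. Automatic Control* 27, 1982.

[5] K. Watanabe, M. Ito. A process-model control for linear systems with delay. *IEEE Trans. Automatic Control* 26, 1981.

[6] J. E. Normey-Rico, E. F. Camacho. Unified approach for robust dead-time compensator design. *Journal of Process Control* 19, 2009.

[7] K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[8] Y. Zhu, E. Fridman. Observer-based decentralized predictor control for large-scale interconnected systems with large delays. *IEEE Trans. Automatic Control* 66, 2021.

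[9] J. P. Corfmat, A. S. Morse. Decentralized control of linear multivariable systems. *Automatica* 12, 1976.

[10] F. Liu, L. Wang, D. Fullmer, A. S. Morse. Distributed feedback control of multi-channel linear systems. arXiv:1912.03890.

[11] Y. Su, J. Huang. Cooperative output regulation of linear multi-agent systems. *IEEE Trans. Automatic Control* 57, 2012.

[12] J. Huang. The cooperative output regulation problem of discrete-time linear multi-agent systems by the adaptive distributed observer. *IEEE Trans. Automatic Control* 62, 2017.

[13] G. Barkai, I.-C. Morărescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913.

[14] M. Lu, L. Liu. Distributed feedforward approach to cooperative output regulation subject to communication delays and switching networks. *IEEE Trans. Automatic Control* 62, 2017.

[15] X. Xu, L. Liu, G. Feng. Consensus of discrete-time linear multiagent systems with communication, input and output delays. *IEEE Trans. Automatic Control* 63, 2018.

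[16] W. Jiang, Y. Chen, T. Charalambous. Consensus of general linear multi-agent systems with heterogeneous input and communication delays. *IEEE Control Systems Letters* 5, 2021.

[17] C. Tan, G.-P. Liu. Consensus of discrete-time linear networked multi-agent systems with communication delays. *IEEE Trans. Automatic Control* 58, 2013.

[18] S. Sundaram, C. N. Hadjicostis. Finite-time distributed consensus in graphs with time-invariant topologies. *Proc. American Control Conference*, 2007.

[19] R. Luck, A. Ray. An observer-based compensator for distributed delays. *Automatica* 26, 1990.

[20] H. Schneider. The concepts of irreducibility and full indecomposability of a matrix in the works of Frobenius, König and Markov. *Linear Algebra and its Applications* 18, 1977.
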